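# Confidence Sets from Funnel Plot Symmetry under Unknown *p*-Value Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection models for publication bias assume normal sampling errors, and usually normal effects too. We show that symmetry can replace both assumptions. Suppose that the studies are independent, that before selection each estimate is symmetric about a common centre given its standard error, and that the publication probability is an unknown function of the one-sided *p*-value, monotone up to a chosen tolerance. We construct a confidence set for the centre with finite-sample coverage. In this model every confidence set with coverage $1-\alpha$ is unbounded below with probability at least $1-\alpha$. Nevertheless, above any fixed lower limit, ours shrinks at the rate $N^{-1/2}$ at every regular distribution that is compatible with only one centre and whose score does not satisfy a wave equation. Under further restrictions, these two conditions are also necessary. Given enough distinct standard errors in a compact range and publication probabilities bounded away from zero, the rate holds throughout Hedges' model when the tolerance is zero. For any tolerance, it holds for every symmetric effect distribution with normal, Student or logistic errors, except the normal fixed effect model with non-zero mean.

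## 1 Introduction

The studies available to a meta-analyst have passed through a filter that favours small *p*-values, so their average exaggerates the effect. Hedges (1992) corrects for this by multiplying a normal random effects density by a step function of the *p*-value. Inference in his model is known to be fragile. Using a version of the theorem of Gleser and Hwang (1987), Moss (2019) proved that every confidence set for its mean has infinite diameter with positive probability, and recommended Bayesian inference instead.

That result leaves open how informative a valid confidence set can be, and how much of its information comes from assuming normality. The second question matters because a selection model attributes departures from the normal shape to the editors. Users of funnel plots assume much less, namely that the plot would have been symmetric had every study been published. We show that this assumption supports finite-sample inference under unknown selection on *p*-values, usually at the parametric rate.

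We construct a confidence set that is valid for every number of studies $N$, with no assumptions on moments or smoothness (Theorem 4). It is unbounded below with high probability, as every valid set must be (Theorem 5). Our main result, Theorem 9, gives two conditions under which its part above any fixed lower limit lies within $O(N^{-1/2})$ of the truth. The theorem assumes a smooth positive density before selection, positive publication probabilities, and standard errors in a compact range. Theorem 10 is a converse for non-zero effects, an interval of standard errors, and selection functions strictly inside the model. Theorems 11 and 12 establish the rate in Hedges' model and in a large class of non-normal models.

## 2 The symmetric publication bias model

A study reports an estimate $x$ and a standard error $\sigma$. We record it as $(t,z)$, where $t=1/\sigma$ and $z=x/\sigma$. Reflecting the funnel plot about $\theta$ sends $(t,z)$ to $(t,2\theta t-z)$. A measure on $(0,\infty)\times\mathbb R$ is *symmetric about* $\theta$ if this map preserves it.

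A study is published with probability $w(z)\in[0,1]$. We work with the weight $h=1/w$ and its total upward variation
$$V(h)=\sup_{z_0<\dots<z_m}\sum_j\big(h(z_j)-h(z_{j-1})\big)^+,$$
where $\infty-\infty=0$. Fix a tolerance $\Lambda\ge0$, put $\kappa=1+\Lambda$, and let $\mathcal H$ be the set of $h:\mathbb R\to[1,\infty]$ with $V(h)\le\Lambda$. Every such $h$ satisfies
$$h(z')\le\kappa h(z)\quad\text{for }z\le z'.\tag{2.1}$$
The choice $\Lambda=0$ gives all non-decreasing $w$. The choice $\Lambda=1/\rho-1$ also admits every two-sided rule that is non-decreasing in $|z|$ and at least $\rho$.

**Definition 1.** The class $\mathcal P_\theta$ consists of the probability measures
$$P(dt,dz)\propto w(z)\,L(dt,dz),$$
where $1/w\in\mathcal H$ and $L$ is a probability measure symmetric about $\theta$. These classes form the *symmetric publication bias model*.

The centre $\theta$ is the mean effect whenever the mean exists. Hedges' model is the case where $z\mid t\sim N(\theta t,1+\tau^2t^2)$ under $L$ and $w$ is a non-decreasing step function. Definition 1 also allows heavy tails, estimated standard errors, and heterogeneity that depends on precision, as long as symmetry is preserved.

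Earlier work relaxes other parts of Hedges' model. Dear and Begg (1992) and Rufibach (2011) estimate $w$ non-parametrically under normal random effects. Andrews and Kasy (2019) identify both $w$ and the effect distribution, assuming normal errors, effects independent of $\sigma$, and an interval of standard errors. Chen et al. (2025) obtain confidence intervals with a non-parametric effect distribution, assuming normal errors and $w$ constant on a known set.

Symmetry has been used before as well. Trim and fill (Duval & Tweedie, 2000) relies on it, but supposes that the missing studies are those with the most extreme estimates. Powell (1986) uses it with a known truncation point, and Ma, Kim and Genton (2013) use it for a single population under biased sampling.

Two earlier ideas are especially close to ours. Miratrix, Wager and Zubizarreta (2018) obtain partial identification bounds by searching for weights that make a sample nearly symmetric. Our construction is of this kind, and without weights it goes back to Schuster and Narvarte (1973). Andrews and Kasy (2019) recover $w$ from replication data by comparing a density with its mirror image. We have no replications and do not know where the mirror is. We locate it using the fact that, on the $z$ scale, it moves with $t$ while $w$ stays fixed.

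## 3 A distribution-free confidence set

**Definition 2.** Fix $\alpha\in(0,1)$. A *confidence set* is a random set $C\subseteq\mathbb R$ with $P^N(\theta\in C)\ge1-\alpha$ for all $\theta$ and all $P\in\mathcal P_\theta$.

Our set contains $\theta$ if some admissible weighting makes the funnel plot nearly symmetric about $\theta$. Given $\theta$, put $y_i=z_i-\theta t_i$ and $z_i'=2\theta t_i-z_i$. Let $c_k=\{2\log[9(k+1)(k+2)/\alpha]\}^{1/2}$ for integers $k\geq0$. For $k\ge1$ define
$$n_k=\#\{i:z_i<-k,\ z_i'>k\},$$
$$S_k(u,v)=\sum_{i=1}^N\operatorname{sgn}(y_i)\,h(z_i)\,1[t_i\le u,\ |y_i|\le v,\ |z_i|\le k,\ |z'_i|\le k].$$
Call $k$ *active* if $n_k>c_k\sqrt N$.

**Definition 3.** The set $C_N$ contains $\theta$ if
$$\#\{i:y_i<0\}\le N\kappa/(1+\kappa)+c_0\sqrt N\tag{3.1}$$
and there is a finite-valued $h\in\mathcal H$ such that, for every active $k$,
$$(n_k-c_k\sqrt N)\,h(-k)\le\kappa^2N\,h(k),\tag{3.2}$$
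$$\sup_{u,v}|S_k(u,v)|\le\kappa c_k\sqrt N\,h(-k).\tag{3.3}$$

Condition (3.1) is a sign test, (3.2) excludes weights too steep for the observed left tail, and (3.3) asks for symmetry. Only finitely many $k$ are active, and only the values of $h$ at the $z_i$ and at the active $\pm k$ matter. Deciding whether $\theta\in C_N$ is therefore a finite linear feasibility problem.

**Theorem 4.** *Suppose the $N$ studies are independent, with possibly different laws in $\mathcal P_\theta$ that share one selection function. Then $\theta\in C_N$ with probability at least $1-\alpha$.*

The proof is in the appendix.

Some values cannot be excluded by any confidence set. Let $\mathcal G$ be the set of $g:\mathbb R\to(0,\infty)$ with $V(g)\le\Lambda\inf g$. These functions satisfy (2.1), so $\log g$ is locally bounded. Call $\theta$ *compatible* with $P$ if $g(z)P(dt,dz)$ is symmetric about $\theta$ for some $g\in\mathcal G$.

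**Theorem 5.** *Let $C$ be a confidence set based on $N$ studies, and let $P$ be any distribution.*

*(i) We have $\liminf_{\theta\to-\infty}P^N(\theta\in C)\ge1-\alpha$, and $C$ is unbounded below with probability at least $1-\alpha$.*

*(ii) If $\theta$ is compatible with $P$, then $P^N(\theta\in C)\ge1-\alpha$.*

*Proof.* If $P(\cdot\mid E)\in\mathcal P_\theta$, then
$$P^N(\theta\in C)\ge1-\alpha-NP(E^c).\tag{3.4}$$
For (i), take $E=\{z>-R,\ 2\theta t-z<-R\}$ and $w=1[z>-R]$, and let $L$ be the average of $P(\cdot\mid E)$ and its mirror image. Let $\theta\to-\infty$ and then $R\to\infty$. By the reverse Fatou lemma, $C$ contains infinitely many negative integers with probability at least $1-\alpha$.

For (ii), take $E=\{|z|\le R,\ |2\theta t-z|\le R\}$ and $L\propto1_E\,gP$. Let $h=g/\inf_{[-R,R]}g$ on $[-R,R]$, extended by its end values. Then $h\in\mathcal H$ and $L/h\propto 1_EP$. Let $R\to\infty$. ∎

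Part (i) is an impossibility result in the manner of Bahadur and Savage (1956). A mirror copy of the whole literature could lie unpublished far to the left.

## 4 Confidence sets of root-$N$ accuracy

From now on the studies are independent with common law $P$.

**Definition 6.** The law $P$ is *regular* with centre $\theta_0$ if
$$P(dt,dz)=w(z)\,s(t,z-\theta_0t)\,\nu(dt)\,dz,$$
where $w>0$, $1/w\in\mathcal H$, the finite measure $\nu$ has support $\mathcal T\subseteq[t_-,t_+]\subset(0,\infty)$, and $s$ is a positive $C^2$ function on $(0,\infty)\times\mathbb R$ such that each $s(t,\cdot)$ is an even density.

A sequence of confidence sets $C$ is *root-$N$ accurate* at $P$ if for every $B>0$ there is an $M$ such that
$$P^N\Big(|\theta-\theta_0|\le Mr/\sqrt N\ \text{ for all }\theta\in C\cap[-B,\infty)\Big)\ge1-e^{-r^2}$$
whenever $1\le r\le\sqrt N/M$.

Theorem 5 shows that the restriction to $[-B,\infty)$ cannot be dropped. Write $\ell=\log s$ and define the *score*
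$$F(t,y)=t\,\partial_y\ell(t,y).$$

To see where the information lies, compare the published density at $\theta_0t+y$ and $\theta_0t-y$. The log ratio is $\log w(\theta_0t+y)-\log w(\theta_0t-y)$. Whatever $w$ is, this is d'Alembert's form of a solution of the wave equation with speed $\theta_0$, where precision plays the role of time. Misplacing the mirror by $\delta$ adds about $2\delta F$. The mistake should be visible unless $F$ is itself a wave.

To handle discontinuous $w$ and discrete designs, we define waves through three values of $t$. The identity below is the three-snapshot condition of Gonzalez et al. (2023, equation 3.4).

**Definition 7.** For $\mathbf t=(t_1,t_2,t_3)$, put $d_1=t_3-t_2$, $d_2=t_1-t_3$ and $d_3=t_2-t_1$. Using oriented integrals, let
$$K_\theta H(\mathbf t,y)=\sum_{j=1}^3\int_{-d_j}^{d_j}H(t_j,y+\theta u)\,du.$$
The function $H$ is a *wave of speed* $\theta$ if $K_\theta H=0$ on $\mathcal T^3\times\mathbb R$.

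**Lemma 8.** *(i) If $A$ is measurable and locally bounded, $K_\theta$ annihilates $A(\theta t+y)$ and $A(\theta t-y)$.*

*(ii) Let $P$ be regular, let $\theta=\theta_0+\delta$ be compatible with $P$ through $g$, and put $A=\log(gw)$. For $\nu$-almost all $t$ and almost all $y$,*
$$H_\theta(t,y):=\ell(t,y+\delta t)-\ell(t,y-\delta t)=A(\theta t-y)-A(\theta t+y),\tag{4.1}$$
*and $H_\theta$ is a wave of speed $\theta$.*

*Proof.* Put $e_j=t_1+t_2+t_3-2t_j$. In (i), the three terms integrate $A(\pm y+\theta u)$ from $e_3$ to $e_2$, from $e_1$ to $e_3$, and from $e_2$ to $e_1$. They sum to zero. Equation (4.1) is the symmetry of $gP$ on the log scale. By (i), $K_\theta H_\theta$ vanishes almost everywhere, and it is continuous. ∎

The next two theorems are proved in the appendix.

**Theorem 9.** *Let $P$ be regular with centre $\theta_0$. Assume that*

*(i) no $\theta\ne\theta_0$ is compatible with $P$,*

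*(ii) the score $F$ is not a wave of speed $\theta_0$.*

*Then $C_N$ is root-$N$ accurate at $P$.*

Condition (i) is necessary by Theorem 5. Condition (ii) is necessary in the following setting.

**Theorem 10.** *Let $P$ be regular, with $\mathcal T$ a non-degenerate interval, $\theta_0\ne0$, $\inf w>0$, $V(1/w)<\Lambda$ and $\iint F^2s\,dy\,d\nu<\infty$. If $F$ is a wave of speed $\theta_0$, every sequence of confidence sets satisfies*
$$\liminf_N P^N(\theta_0+r/\sqrt N\in C)\ge1-\alpha\quad\text{for every }r\in\mathbb R.$$
*Hence, under the assumptions of the first sentence, $C_N$ is root-$N$ accurate at $P$ whenever any sequence of confidence sets is.*

We now turn to specific distributions, starting with normal ones. The set $C_N$ is unchanged and makes no use of their form.

**Theorem 11.** *Let $P$ be regular, with $s(t,\cdot)$ the $N(0,q(t))$ density.*

*(i) If $t/q(t)$ is not an affine function on $\mathcal T$, then $C_N$ is root-$N$ accurate at $P$.*

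*(ii) Let $\Lambda=0$ and let $\mathcal T$ have at least four points. Then $C_N$ is root-$N$ accurate in Hedges' model for all $\theta_0\in\mathbb R$, all $\tau\ge0$, and all positive non-decreasing step functions $w$ with finitely many steps.*

*Proof.* Here $F=-ty/q(t)$ and $H_\theta=2\delta F$. For every $\theta$,
$$K_\theta F=-2y\sum_jd_j\,t_j/q(t_j),$$
which vanishes on $\mathcal T^3\times\mathbb R$ only if $t/q(t)$ is affine on $\mathcal T$. Lemma 8 and Theorem 9 give (i).

If $\tau>0$, the equation $t=(\beta_0+\beta_1t)(1+\tau^2t^2)$ has at most three roots, so (ii) follows from (i). The case $\tau=0$ is treated in the appendix. ∎

Part (i) lets heterogeneity depend on precision in an unknown way. The last theorem removes normality at both levels. Call a density $f$ *admissible* if it is positive and even and has a bounded holomorphic extension to $\{|\operatorname{Im}\zeta|<c(1+|\operatorname{Re}\zeta|)\}$ for some $c>0$. Centred normal, Student and logistic densities are admissible.

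**Theorem 12.** *Suppose that, before selection, $x=\theta_0+U+\sigma\xi$ with $U$, $\xi$ and $\sigma$ independent. Let $U$ have any law symmetric about zero, and let $\xi$ have an admissible density $f$. Assume that the support of $\sigma$ is an infinite compact subset of $(0,\infty)$, that $1/w\in\mathcal H$, and that $\inf w>0$.*

*(i) The set $C_N$ is root-$N$ accurate, except possibly when $U=0$, $\xi$ is normal and $\theta_0\ne0$.*

*(ii) In the exceptional case, suppose that $V(1/w)<\Lambda$. There is a $c>0$ such that every sequence of confidence sets has $\liminf_NP^N(\theta_N\in C)\ge1-\alpha$ whenever $|\theta_N-\theta_0|\le c/\log N$.*

The proof is in the appendix. No moments of $U$ are required. Part (ii) needs $\Lambda>0$, so it does not conflict with Theorem 11.

## 5 Remarks

Infinite diameter does not rule out precise frequentist inference. In the cases covered above, the unbounded part of $C_N$ recedes to $-\infty$, and the rest contracts at the parametric rate. Any prior lower bound on the effect removes the unbounded part.

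Heterogeneity and non-normality are usually regarded as obstacles to correcting publication bias. Among the models of Theorem 12, the only one where symmetry can fail to give the parametric rate has neither. This resembles the exceptional role of the normal law in errors-in-variables regression (Reiersøl, 1950).

The results have limits. Coverage is uniform, but the constant $M$ depends on $P$, $B$, $\alpha$ and $\Lambda$, and comes from a compactness argument. The thresholds $c_k$ are conservative, and we make no claim about efficiency or about length in small meta-analyses. Symmetry also remains an assumption. It fails if small studies have systematically different true effects.

## Appendix

**Proof of Theorem 4.** Condition on all $(t_i,|y_i|)$ and put $z_i^\pm=\theta t_i\pm|y_i|$. The $z_i$ remain independent. When $y_i\neq0$, symmetry gives $z_i=z_i^\pm$ with probability $w(z_i^\pm)/\{w(z_i^+)+w(z_i^-)\}$. By (2.1), $y_i<0$ has probability at most $\kappa/(1+\kappa)$. Hoeffding's inequality shows that (3.1) fails with probability at most $e^{-2c_0^2}$.

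Let $h=1/w$ and fix $k\ge1$. If $h(-k)=\infty$, then $n_k=0$ almost surely and $k$ is inactive. Suppose $h(-k)<\infty$. Study $i$ can contribute to $n_k$ only if $z_i^-<-k$ and $z_i^+>k$. It then does so with probability at most
$$h(z_i^+)/h(z_i^-)\le\kappa^2h(k)/h(-k).$$
So (3.2) fails with probability at most $e^{-2c_k^2}$.

The indicators in $S_k$ are fixed by the conditioning. Its terms are independent, have mean zero, and are bounded by $m=\kappa h(-k)$. For $\lambda>0$, both $u\mapsto\sup_ve^{\lambda|S_k(u,v)|}$ and $v\mapsto e^{\lambda|S_k(\infty,v)|/2}$ are submartingales. Apply Doob's maximal inequality to the first and his $L^2$ inequality to the second:
$$\Pr(\sup|S_k|>x)\le4e^{-\lambda x}\,\mathbb E\,e^{\lambda|S_k(\infty,\infty)|}\le8e^{-\lambda x+\lambda^2Nm^2/2}.$$
With $x=c_km\sqrt N$ and $\lambda=c_k/(m\sqrt N)$, this shows that (3.3) fails with probability at most $8e^{-c_k^2/2}$.

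The failure probabilities sum to at most $\sum_{k\ge0}9e^{-c_k^2/2}=\alpha$. To obtain a finite-valued weight, use $h(\max\{z,-k^*\})$, where $k^*$ is the largest active index, or the constant $1$ if no index is active. ∎

All the upper bounds on length rest on the next lemma.

**Lemma 13.** *Suppose $P$ is regular and $C_N$ is not root-$N$ accurate at $P$. Then there are a convergent sequence $\theta_n=\theta_0+\delta_n\to\theta$ with $\delta_n\neq0$, numbers $\eta_n=o(|\delta_n|)$, and functions $g_n,g\in\mathcal G$ with the following properties.*

*(i) $g_n\to g$ pointwise, and $\log g_n$ is bounded on compact sets uniformly in $n$.*

*(ii) For each $R$ there is a $D_R$ such that, for large $n$,*
$$\Big|\int1_J(t)\,\psi(t,z-\theta_nt)\,g_n(z)\,dP\Big|\le D_R\|\psi\|_{C^2}\,\eta_n\tag{A.1}$$
*for all intervals $J=(u_1,u_2]$ and all $C^2$ functions $\psi(t,y)$ on $[t_-,t_+]\times\mathbb R$ that are odd in $y$ and vanish for $|y|\ge R$.*

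*(iii) The measure $gP$ is symmetric about $\theta$.*

*Proof.* Let $P_N$ be the empirical measure. Let $\eta$ be the larger of $N^{-1/2}$ and $\sup_E|P_N(E)-P(E)|$, where $E$ ranges over intersections of at most four open or closed half-planes. This is a Vapnik–Chervonenkis class, so the supremum has expectation $O(N^{-1/2})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). By the bounded differences inequality, there is a constant $D$ such that $\eta\le Dr/\sqrt N$ with probability at least $1-e^{-r^2}$ for all $r\ge1$.

Root-$N$ accuracy would thus follow if, for each $B$, some $M_0$ had this property: for every sample with $t_i\in\mathcal T$ and $\eta\le1/M_0$, all $\theta\in C_N\cap[-B,\infty)$ satisfy $|\theta-\theta_0|\le M_0\eta$. So for some $B$ there are samples with $\eta_n\le1/n$, and accepted values $\theta_n\ge-B$ with $|\delta_n|>n\eta_n$. By (3.1),
$$P(z<\theta_nt)\le\kappa/(1+\kappa)+o(1),$$
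so $\theta_n$ is bounded. Pass to a convergent subsequence and put $b=t_+\sup_n|\theta_n|$.

Let $h_n$ be the weight that admits $\theta_n$, and put $g_n=h_n/h_n(0)$. Then $V(g_n)\le\Lambda/h_n(0)\le\Lambda\inf g_n$. For fixed $k$,
$$n_k/N\ge P_N(z<-k-2b)\to P(z<-k-2b)>0.$$
Hence $k$ is eventually active, and (3.2) bounds $h_n(-k)/h_n(k)$. By (2.1), $\log g_n$ is uniformly bounded on $[-k,k]$. The total variation of $g_n$ there is at most $2\Lambda+g_n(-k)$. Helly's theorem and a diagonal argument give (i). The limit is in $\mathcal G$, since $V(g)\le\liminf V(g_n)\le\Lambda g(z)$ for every $z$.

Take $k\ge R+b$ and write $y=z-\theta_nt$. The restrictions on $|z_i|$ and $|z_i'|$ in $S_k(u,v)$ are automatic when $v\le R$. So (3.3) gives
$$\sup_{u,\ v\le R}\Big|\int\operatorname{sgn}(y)\,1[t\le u,|y|\le v]\,g_n(z)\,dP_N\Big|=O(\eta_n).$$
On $[-k,k]$, $g_n$ is a signed mixture of indicators of half-lines with bounded total mass. We may therefore replace $P_N$ by $P$ at a cost of $O(\eta_n)$. For $u_0\in[t_-,t_+]$,
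$$1[t\le u_0]\,\psi(t,|y|)=\int_0^R\Big\{\int_{t_-}^{u_0}1[t\le u]\,\psi_{ty}(u,v)\,du-1[t\le u_0]\,\psi_y(u_0,v)\Big\}1[|y|\le v]\,dv.$$
Since $\psi(t,y)=\operatorname{sgn}(y)\psi(t,|y|)$, this proves (A.1). Letting $n\to\infty$ in (A.1) proves (iii). ∎

**Proof of Theorem 9.** Suppose the conclusion fails and apply Lemma 13. Assumption (i) forces $\theta=\theta_0$, so $\delta_n\to0$. Put $a_n=g_nw$, $a=gw$ and $\tilde a(t,y)=a(\theta_0t+y)$. By Lemma 13(iii), $\tilde a(t,\cdot)$ is even almost everywhere for $\nu$-almost all $t$.

Fix half-open intervals $J_1,J_2,J_3$ and a smooth odd function $\gamma$ with compact support. Define
$$\chi_{n1}(y)=\int_{J_2}\int_{J_3}\int_{-d_1}^{d_1}\gamma(y+\theta_nu)\,du\,\nu(dt_3)\,\nu(dt_2),$$
define $\chi_{n2}$ and $\chi_{n3}$ cyclically, and put $\chi_n(t,y)=\sum_j1_{J_j}(t)\chi_{nj}(y)$. The $\chi_{nj}$ are odd, with uniformly bounded supports and $C^2$ norms. By Fubini's theorem, every locally bounded measurable $H$ satisfies
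$$\iint\chi_nH\,dy\,d\nu=\int_{J_1\times J_2\times J_3}\int\gamma\,K_{\theta_n}H\,dy\,d\nu^3.\tag{A.2}$$
For $H=a_n(\theta_nt+y)$ this is zero by Lemma 8. Apply (A.1) with $J=J_j$ and $\psi=\chi_{nj}/s$, sum over $j$, and subtract that zero:
$$\iint\chi_n(t,y)\,a_n(\theta_nt+y)\Big\{\frac{s(t,y+\delta_nt)}{s(t,y)}-1\Big\}dy\,d\nu=o(|\delta_n|).$$
Divide by $\delta_n$ and use dominated convergence in the variables $(t,z)$. The version of (A.2) at $\theta_0$ then gives
$$\int_{J_1\times J_2\times J_3}\int\gamma\,K_{\theta_0}(\tilde aF)\,dy\,d\nu^3=0.$$
The function $K_{\theta_0}(\tilde aF)$ is odd in $y$, while the $J_j$ and the odd function $\gamma$ are arbitrary. Hence $K_{\theta_0}(\tilde aF)=0$ almost everywhere.

It remains to remove $\tilde a$. If $\theta_0=0$, then $K_0(\tilde aF)=a(y)K_0F$ with $a>0$. If $\theta_0\ne0$, differentiate in $y$ to obtain, almost everywhere,
$$\sum_j\big\{(\tilde aF)(t_j,y+\theta_0d_j)-(\tilde aF)(t_j,y-\theta_0d_j)\big\}=0.$$
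Each factor $\tilde a$ here is one of the three values $a(y+\theta_0e_j)$. For almost all $\mathbf t$, $a$ is invariant almost everywhere under the reflections $z\mapsto2\theta_0t_j-z$. It is then invariant under translation by $2\theta_0(t_i-t_j)=\theta_0(e_j-e_i)$. The factors are therefore equal and can be cancelled, leaving $\partial_yK_{\theta_0}F=0$. As $K_{\theta_0}F$ is odd in $y$, it is zero.

In both cases $K_{\theta_0}F=0$ almost everywhere, and by continuity on all of $\mathcal T^3\times\mathbb R$. This contradicts (ii). ∎

**Proof of Theorem 10.** Fix $t_*$ in the interior of $\mathcal T$. Differentiate $K_{\theta_0}F=0$ in $t_3$ at $\mathbf t=(t,t_*,t_*)$. With $d=t-t_*$, this yields d'Alembert's formula
$$2F(t,y)=F(t_*,y+\theta_0d)+F(t_*,y-\theta_0d)+\int_{-d}^dF_t(t_*,y+\theta_0u)\,du.$$
Since $\theta_0\neq0$ and $F$ is odd in $y$, it follows that $F=A(\theta_0t+y)-A(\theta_0t-y)$ on $\mathcal T\times\mathbb R$ for some continuous $A$.

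Given $\varepsilon>0$, there is a smooth $A_\varepsilon$ with compact support such that
$$\Delta=A_\varepsilon(\theta_0t+y)-A_\varepsilon(\theta_0t-y)-F$$
has norm at most $\varepsilon$ in $L^2(s\,dy\,d\nu)$. To find it, first clip the values of $A$ at a high level. The clipped differences are dominated by $|F|$ and converge to $F$. Then approximate the clipped function in $L^2$ of the common distribution of $\theta_0t\pm y$.

Put $b(t,y)=A_\varepsilon(\theta_0t+y)+A_\varepsilon(\theta_0t-y)$. With $y=z-\theta_0t$, define
$$p_\delta(t,z)=w(z)e^{2\delta A_\varepsilon(z)}\cdot s(t,y-\delta t)\,e^{-\delta b(t,y-\delta t)}.$$
The second factor is symmetric about $\theta_0+\delta$. The weight $e^{2|\delta|\sup|A_\varepsilon|-2\delta A_\varepsilon}/w$ is at least $1$. Its upward variation is at most $V(1/w)+O(|\delta|)$, because $1/w$ is bounded. So for small $\delta$, the normalized law $P_\delta$ belongs to $\mathcal P_{\theta_0+\delta}$.

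Finite information makes $\delta\mapsto\sqrt{p_\delta}$ differentiable in $L^2$ at zero, with derivative $\Delta\sqrt{p_0}/2$. The $L^2$ distance between the root densities of $P_\delta$ and $P$ is thus at most $\varepsilon|\delta|+o(\delta)$. For $\delta=r/\sqrt N$, the total variation distance between $P_\delta^N$ and $P^N$ is at most $\varepsilon|r|+o(1)$. Coverage under $P_\delta$ gives the claim, as $\varepsilon$ is arbitrary. The last sentence of the theorem now follows from Theorems 5 and 9. ∎

When every true effect is zero the score is a wave, and a separate argument is needed. In the next two proofs, $J_1$ and $J_2$ are half-open intervals of positive $\nu$-measure, with $J_2$ a positive distance to the right of $J_1$. We let $T_1,T_2$ be independent, with $T_j$ distributed as $\nu$ conditioned on $J_j$.

**Lemma 14.** *Let $P$ be regular with $\theta_0=0$, $s(t,y)=f(y)$, and at least two points in $\mathcal T$. Then the limit $\theta$ in Lemma 13 cannot be $0$.*

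*Proof.* Suppose it is. For smooth odd $\gamma$ with compact support, (A.1) gives
$$\mathbb E\int\gamma(z-\theta_nT_j)\,g_n(z)w(z)f(z)\,dz=o(|\theta_n|),\qquad j=1,2.$$
Subtract the two relations and divide by $\theta_n$. In the limit, $\int\gamma'\,gwf\,dz=0$. The same holds for even $\gamma$, since $gwf$ is even almost everywhere. So $gwf$ equals a positive constant almost everywhere. But $gw\le\kappa g(0)$ on $[0,\infty)$ and $f$ is integrable, a contradiction. ∎

**Proof of Theorem 11(ii) for $\tau=0$.** Suppose the conclusion fails and apply Lemma 13. The case $\theta=\theta_0=0$ is excluded by Lemma 14. If $\theta=0\ne\theta_0$, then (4.1) reads $2\theta_0ty=A(-y)-A(y)$, which cannot hold for two values of $t$.

So $\theta\ne0$, and $\varepsilon_n=\delta_n/\theta_n$ is bounded for large $n$. Along a subsequence, $\varepsilon_n$ and $\theta_n$ have constant signs. The standard normal density factors as
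$$\phi(z-\theta_0t)=(2\pi)^{-1/2}e^{\theta_0\delta_nt^2/2}\;e^{-(1-\varepsilon_n)(z-\theta_nt)^2/2}\;e^{-\varepsilon_nz^2/2}.\tag{A.3}$$
Put $a_n(z)=g_n(z)w(z)e^{-\varepsilon_nz^2/2}$. For smooth $\gamma$ with compact support, apply (A.1) to
$$\psi(t,y)=\{\gamma(\theta_nt+y)-\gamma(\theta_nt-y)\}\,e^{(1-\varepsilon_n)y^2/2-\theta_0\delta_nt^2/2}.$$
Do this on $J_1$ and on $J_2$, divide by $\nu(J_j)$, and subtract. The result is
$$\mathbb E\int\gamma(z)\{a_n(2\theta_nT_1-z)-a_n(2\theta_nT_2-z)\}\,dz=O(\eta_n).$$
Choose a non-zero $\gamma\ge0$ so that all arguments $\zeta$ of $a_n$ lie in a fixed compact interval where $w$ is constant and $\zeta\operatorname{sgn}(\varepsilon_n)\ge1$. Because $\Lambda=0$, $g_n$ is non-increasing. On that interval, $\log a_n(\zeta)+|\varepsilon_n|\zeta$ is therefore non-increasing, and $a_n$ is bounded away from zero. The difference in braces has constant sign, and its size is at least a positive constant times $|\varepsilon_n\theta_n|=|\delta_n|$. This contradicts $\eta_n=o(|\delta_n|)$. ∎

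**Proof of Theorem 12.** Here $s(t,y)=\mathbb Ef(y-tU)$. For complex $(t,y)$ near a point of $(0,\infty)\times\mathbb R$, the argument $y-tU$ stays in the domain of $f$ for all real $U$. So $s$ is real analytic and $P$ is regular. Cauchy's estimates bound each derivative of $f$ on $\mathbb R$. In particular $f(y)\to0$ as $|y|\to\infty$. With $p=f'/f$, we also have $\partial_y\ell(t,\cdot)\to p$ locally uniformly as $t\to0$.

Suppose $H$ is a real analytic wave of speed $\theta$, and $H(t,\cdot)/t\to\lambda p$ locally uniformly as $t\to0$. Since $\mathcal T$ has an accumulation point, $K_\theta H$ vanishes on all of $(0,\infty)^3\times\mathbb R$. Put $t_3=t$ and let $t_1\to0$ to get
$$\int_{-t_2}^{t_2}H(t,y+\theta u)\,du=\int_{-t}^tH(t_2,y+\theta u)\,du.$$
Dividing by $2t_2$ and letting $t_2\to0$ gives
$$H(t,y)=\frac\lambda2\int_{-t}^tp(y+\theta u)\,du\quad\text{for all }t>0.\tag{A.4}$$

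*No other value is compatible.* Suppose $\theta=\theta_0+\delta$ is compatible and $\delta\ne0$. Then (A.4) applies to $H_\theta$ with $\lambda=2\delta$. If $\theta=0$, (4.1) says that $2\delta tp(y)$ is the same for two values of $t$. Then $p=0$, which is impossible.

If $\theta\ne0$, (4.1) says that $A+(\delta/\theta)\log f$ is symmetric about $\theta t$ almost everywhere, for two values of $t$. This function is then periodic almost everywhere, hence essentially bounded. By (2.1) and $\inf w>0$, $A$ is bounded above on $[0,\infty)$ and below on $(-\infty,0]$. As $\log f\to-\infty$ in both directions, the first bound excludes $\delta/\theta>0$ and the second excludes $\delta/\theta<0$.

*When the score is a wave.* Suppose $F$ is a wave of speed $\theta_0$. By (A.4) with $\lambda=1$,
$$s(t,y)=D(t)\exp\Big\{\frac12\int_{-1}^1\log f(y+\theta_0tu)\,du\Big\}\quad\text{for all }t>0.\tag{A.5}$$
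Jensen's inequality shows that the exponential integrates to at most one, so $D(t)\ge1$. At a maximizer $y_*$ of $f$, this gives $\mathbb E\{f(y_*)-f(y_*-tU)\}=O(t^2)$ as $t\to0$. Hence $\Pr(|U|>u)=O(u^{-2})$.

Put $m(t)=\mathbb E(U^21[|U|\le1/t])$. The tail bound, the symmetry of $U$, and Taylor's theorem with a fourth-order remainder give
$$\ell(t,y)=\log f(y)+\tfrac12t^2m(t)f''(y)/f(y)+O(t^2).$$
By (A.5), $\ell(t,y)-\ell(t,0)=\log f(y)-\log f(0)+O(t^2)$. No positive density has constant $f''/f$, so $m$ is bounded and $\tau^2=\mathbb EU^2<\infty$. We can now expand both sides of (A.5) with error $o(t^2)$. Comparing their dependence on $y$ gives
$$3\tau^2(p'+p^2)-\theta_0^2\,p'=\text{constant}.\tag{A.6}$$

Suppose $\tau>0$. Then $p^2-\beta p'$ is constant, where $\beta=\theta_0^2/(3\tau^2)-1$. The only non-zero solutions on the whole line with $p(0)=0$ are $p(y)=-k\tanh(ky/\beta)$, with $k>0$ and $\beta\ne0$. Integrability of $f$ requires $\beta>0$, so $\theta_0\ne0$ and $p$ is decreasing. By (A.5), $\partial_y\ell(t,\cdot)$ is decreasing too. For $0<x<|\theta_0|$,
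$$\partial_y\ell(t,xt)\to-kx/|\theta_0|\quad\text{as }t\to\infty.$$
Thus there is a $c>0$ with $s(t,y+xt)\le e^{-ct}s(t,y)$ for all $y\ge xt$ and large $t$. Integrating gives $\Pr(U+\xi/t>2x)\to0$. Since $x$ can be arbitrarily small, $U=0$, a contradiction.

So $\tau=0$, and (A.6) shows that $\theta_0=0$ or $f$ is normal. Theorem 9 now proves (i) in every non-exceptional case other than $U=0$, $\theta_0=0$. In that case the limit in Lemma 13 would have to be $0$, the only compatible value, and Lemma 14 excludes it.

*The exceptional case.* After rescaling, we may take $f=\phi$. Put $\varepsilon=(\theta_N-\theta_0)/\theta_N$ and $R=2\sqrt{\log N}$, and let $E=\{|z|\le R,\ |2\theta_Nt-z|\le R\}$. By (A.3), $P(\cdot\mid E)$ is proportional to a measure symmetric about $\theta_N$ multiplied by
$$\tilde w(z)=w(z)\exp\{-\varepsilon\min(z^2,R^2)/2-|\varepsilon|R^2/2\}\le1.$$
We have $V(1/\tilde w)\le V(1/w)+O(|\varepsilon|R^2)$, which is below $\Lambda$ if $c$ is small. So $P(\cdot\mid E)\in\mathcal P_{\theta_N}$. Since $P(E^c)\le N^{-2+o(1)}$, (3.4) proves (ii). ∎
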